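# When Learning Never Stops: Silence, Cycles, and Chaos in a Single Neuron with Bounded Synapses

Claude

*Autonomous unpublished manuscript*

**A perceptron with saturating synapses and a stop-learning condition learns separable patterns if its parameters are suitably small. When learning cannot stop, saturation is expected to erase the weights and silence the neuron. Here we examine this case for a fixed task and slow learning. For a positive learning margin and patterns with a common coding level, we give a necessary and sufficient condition for silencing by erasure. In general, however, the weights need not settle at all. If the inputs are graded and the threshold is small but exceeds the margin, there are pattern distributions for which (1) the mean dynamics of $2d$ synapses reproduces exactly any smooth inward-pointing vector field on a $d$-dimensional cube, on a set that attracts all initial weights, and (2) the mean dynamics of $N\ge3$ synapses has a return map close to any orientation-preserving embedding of the $(N-2)$-dimensional ball. Three synapses can therefore cycle and four can have a hyperbolic strange attractor. These numbers are minimal for smooth mean dynamics away from the bounds. With a positive margin, both behaviors can occur while every pattern is classified correctly. Result 2 holds for all positive analytic weight dependences of potentiation and depression that are not proportional to each other. If they are proportional, all orbits that stay away from the bounds converge.**

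## 1 Introduction

An error-driven learning rule keeps changing the synapses as long as its stopping condition is not met. For the classical perceptron, this causes little trouble. The weights remain bounded on any finite training set (Block & Levin, 1970), and slow learning descends a convex loss. Senn and Fusi (2005a) studied a more realistic rule, in which potentiation weakens near an upper bound and depression weakens near a lower bound. They proved a convergence theorem for separable patterns, which also holds for stochastic binary synapses (Senn & Fusi, 2005b). For nonseparable patterns, they proposed that saturation equalizes the weights and that inhibition then silences the neuron. They proved this for one pattern taught with both outputs.

Here we ask what this rule can do when it never stops. We first characterize the tasks with a common coding level that are silenced in the proposed way. We then show that, in general, a single neuron that is taught a fixed task at a vanishing learning rate can follow essentially any dynamics, and we find the number of synapses this takes.

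Complex learning dynamics is known to arise from a large learning rate (Kong & Tao, 2020), a designed order of presentation (Chatziafratis, Roughgarden, & Wang, 2019), or an additional dynamic threshold (Udeigwe, Munro, & Ermentrout, 2017). None of these is used here. The closest result we know is that of Andrade, Frongillo, and Piliouras (2021), who showed that replicator learning in a sufficiently large matrix game approximates any flow over a finite time. We obtain an exact copy, for all times, with a number of synapses that depends only on the dimension.

Such results go back to Smale (1976), who showed that $N$ competing species can carry any dynamics of dimension $N-1$. Hirsch (1982) showed that they can carry no more. Bounded synapses turn out to form a competitive system, so Hirsch's limit applies. Smale's construction does not, because he could design $N$ growth rates separately, whereas a task supplies only two convex functions. We show that return maps of the full dimension are obtained nevertheless.

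## 2 The Model

**2.1 Neuron Model.** We use the model of Senn and Fusi (2005a). The excitatory weights are $G\in[0,1]^N$, and the inhibitory weight $g_I\in(0,1)$ is fixed. A pattern $\xi\in[0,R]^N$ produces the current
$$h(\xi,G)=\tfrac1N\,\xi\cdot(G-g_I\mathbf 1),$$
and the neuron responds if $h>\theta_\circ$. The coding level of $\xi$ is $\frac1N\sum_j\xi_j$. We write $*$ for the componentwise product, $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $e_k$ for the unit vectors, and $[\,\cdot\,]$ for the indicator of a condition.

**2.2 Synaptic Dynamics.** Patterns in $C^+$ should evoke a response, and patterns in $C^-$ should not. Given a learning margin $\delta_\circ\ge0$, put $\theta_\pm=\theta_\circ\pm\delta_\circ$. A presentation of $\xi$ changes the weights by
$$\Delta G=\begin{cases}q^+\,\xi*(\mathbf 1-G)&\text{if }\xi\in C^+\text{ and }h\le\theta_+,\\ -q^-\,\xi*G&\text{if }\xi\in C^-\text{ and }h\ge\theta_-,\end{cases}\tag{2.1}$$
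and otherwise leaves them unchanged. We let $q=q^+$ tend to zero with $q^+/q^-$ fixed.

**2.3 Training Protocol.** A finite list of patterns is presented cyclically. More generally, a *task* is a pair of finite measures $\nu^\pm$ on $[0,R]^N$ giving the presentation frequencies. Their total mass only sets the unit of time, and the ratio $q^+/q^-$ can be absorbed into them. The mean dynamics is
$$\dot G=\lambda_+(G)*A(G)-\lambda_-(G)*B(G),\tag{2.2}$$
$$A(G)=\int\xi\,[h\le\theta_+]\,d\nu^+,\qquad B(G)=\int\xi\,[h\ge\theta_-]\,d\nu^-.$$
The saturation factors $\lambda_\pm$ act componentwise. Unless stated otherwise, they are $\lambda_+(s)=1-s$ and $\lambda_-(s)=s$, as in rule 2.1. A task is *regular* if $A$ and $B$ are Lipschitz on $[0,1]^N$, and *smooth* if they are smooth.

Put $w=(1-g_I)/2$ and $\gamma=1-w=g_I+w$. Our constructions assume a small positive threshold:
$$0\le\delta_\circ<\theta_\circ,\qquad 4N\theta_+\le Rw.\tag{2.3}$$
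No further tuning of the neuron's parameters is needed.

## 3 Results

**3.1 Silencing by Erasure Has an Exact Criterion.** Let all patterns have the same coding level $f$, let each input be active in some pattern of $C^+$, and let $\delta_\circ>0$. Consider a uniform state $G_\circ\mathbf 1$ whose current $h_\circ=(G_\circ-g_I)f$ lies in $[\theta_-,\theta_\circ)$. Slow learning leads to this silent state if and only if
$$q^+(1-G_\circ)\sum_{\xi\in C^+}\xi=q^-G_\circ\sum_{\xi\in C^-}\alpha_\xi\,\xi\tag{3.1}$$
for some $\alpha_\xi\in[0,1]$, all equal to 1 if $h_\circ>\theta_-$. It then does so from every initial state (see theorem 1 in the appendix).

Equation 3.1 says that the *mean* of $C^+$ is a weighted average of the patterns in $C^-$, with a cap on the weights. Nonseparability requires only that the two convex hulls meet, which is much weaker. A condition of the same form describes when a support vector machine returns the zero vector (Rifkin, Pontil, & Verri, 1999).

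**3.2 Contradictory Labels Do Not Always Silence the Neuron.** Senn and Fusi (2005a) remark that their silencing theorem extends to several patterns with $C^+=C^-$, when inhibition dominates the weight $G^\infty=q^+/(q^++q^-)$. In the setting of section 3.1, this follows from equation 3.1 with $G_\circ=\max\{G^\infty,g_I+\theta_-/f\}$, provided this number is below 1.

For unequal coding levels the extension is false. Teach the patterns $110$, $101$, $011$, and $111$ with both outputs, taking $q^+=q^-$, $g_I=G^\infty=1/2$, $\theta_\circ=5/36$, and $\delta_\circ=1/72$. At $G=\frac23\mathbf 1$, the first three patterns give $h=1/9<\theta_-$, and the last gives $h=1/6>\theta_+$. Near this state, each synapse is therefore potentiated twice and depressed once per cycle. The resulting contraction has its fixed point within $O(q)$ of $\frac23\mathbf 1$. For small $q$, the neuron responds to $111$ forever.

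**3.3 A Fixed Task Can Produce Any Dynamics.** Assume condition 2.3, and group $N=2d$ synapses into pairs. Let $X$ be a smooth vector field on a $d$-dimensional cube that points inward at the boundary. There is a task for which, from any initial state, the sum of the weights in each pair converges exponentially to a constant. Once the sums have this value, the differences follow $X$ exactly, up to constant scale factors (see theorem 2).

Each weight has a range of $(1-g_I)/8$ available for this motion, whatever $X$ and $d$ are. Any smooth field on a ball can be placed inside the cube and extended, so six synapses can follow the Lorenz equations.

**3.4 Sketch of the Proof.** We use positive and negative patterns in couples. Let $z$ be the scaled vector of weight differences. When the pair sums have their limiting value, both members of a couple trigger updates on the same half-space $v\cdot z\le\tau$. Their joint contribution to $\dot z$ is then
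$$(v-m*z)\,[v\cdot z\le\tau].\tag{3.2}$$
The term $v$ is the usual perceptron update, and it is tied to the direction that the couple reads. The term $m*z$ is due to saturation, and $m$ can be chosen freely as long as $m_k\ge|v_k|$. A couple can thus read one combination of weights and erase another.

Every smooth function on a bounded set is a superposition of indicators of half-spaces. The erasure rates can therefore be given any small smooth dependence on $z$. We add such a dependence to a background task whose drift vanishes on the whole cube.

**3.5 Three Synapses Can Cycle and Four Can Be Chaotic.** Increasing one weight can only reduce the potentiation and increase the depression of the others. Equation 2.2 is therefore competitive. For smooth tasks and away from the bounds, Hirsch's theory confines its long-term dynamics to $N-1$ dimensions. Cycles then need three synapses, and hyperbolic strange attractors need four.

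These limits are attained. Under condition 2.3, every orientation-preserving embedding of the $(N-2)$-dimensional ball is approximated by a return map of equation 2.2 (see theorem 3). If $\delta_\circ>0$, the task can be chosen so that every pattern is classified correctly throughout the motion. The patterns are then linearly separable and the neuron makes no errors, yet the weights of four synapses wander chaotically.

**3.6 Unequal Weight Dependence Is the Cause.** The vectors $-A$ and $B$ are the gradients of two convex hinge losses. If $\lambda_+$ and $\lambda_-$ are proportional, the rule descends a weighted sum of these losses, and orbits that stay away from the bounds converge.

For all other positive analytic saturation factors, the constructions of section 3.5 go through. This includes additive potentiation with multiplicative depression (van Rossum, Bi, & Turrigiano, 2000). It also includes the factors $(1-s)^\mu$ and $s^\mu$ of Gütig, Aharonov, Rotter, and Sompolinsky (2003), for arbitrarily small $\mu>0$.

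**3.7 The Motion Persists for Finite Training Sets.** The tasks above are continuous distributions. With a large finite sample and any sufficiently small $q$, rule 2.1 stays near their attractors forever and follows their orbits over any prescribed duration (see theorem 4). In particular, there is a finite separable training set on which three synapses oscillate forever, with an amplitude that does not vanish as $q\to0$.

A few arbitrary patterns can be added to the sample without changing this conclusion. In section 3.3, take $X$ with a limit cycle, and add, with both labels, a pattern that activates one oscillating synapse and reaches threshold halfway through its swing. The training set is now contradictory, and for weights starting near the cycle, the response to this pattern switches on and off forever.

## 4 Discussion

**4.1 Slow Learning Does Not Ensure Stable Weights.** Persistent changes of synapses under constant conditions are usually attributed to noise. In our examples they survive averaging, and lowering the learning rate only slows them down. This is compatible with the convergence theorem of Senn and Fusi (2005a), which requires the threshold and the learning margin to be matched to the separation of the classes. Our results show what can happen without that matching.

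**4.2 The Results Concern Possible Tasks.** Our tasks are constructed, and they use graded inputs with unequal coding levels. We make no claim about typical tasks. In theorem 3, the motion has a small amplitude that depends on the target, and attraction is only local. Chaos is established for the mean dynamics, while for finite lists we prove the approximation in theorem 4. Finally, theorem 1 characterizes silencing by erasure, and a neuron may also be silent with nonuniform weights.

## Appendix

### A.1 Silencing by Erasure

**Theorem 1.** *Let $C^\pm$ be finite lists of patterns with common coding level $f>0$, presented cyclically to rule 2.1. Assume that $\delta_\circ>0$ and that each input is active in some pattern of $C^+$. Let $G_\circ\in(0,1)$ satisfy $h_\circ=(G_\circ-g_I)f\in[\theta_-,\theta_\circ)$. The following are equivalent.*

1. *Equation 3.1 holds with $\alpha_\xi\in[0,1]$, all equal to 1 if $h_\circ>\theta_-$.*
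2. *For all initial states, $\limsup_t|G^t-G_\circ\mathbf 1|=O(\sqrt q)$ as $q\to0$.*
3. *For some sequence $q\to0$ and some initial states, $\limsup_t|G^t-G_\circ\mathbf 1|\to0$.*

*In this case, for small $q$ and after $O(1/q)$ presentations, the neuron is permanently silent to all patterns of coding level $f$. The constants may depend on everything except $q$ and the initial state.*

**Proof.** Put $x=G-G_\circ\mathbf 1$ and $V=|x|^2/2$, so that $h=h_\circ+\xi\cdot x/N$. Assume statement 1.

*Positive patterns.* An update changes $V$ by $q^+\big((1-G_\circ)\,\xi\cdot x-\xi\cdot(x*x)\big)+O(q^2)$. If there is no update, then $\xi\cdot x>N\delta_\circ$, while $\xi\cdot(x*x)\le Nf$. With $c=\min\{1,(1-G_\circ)\delta_\circ/f\}$, both cases give
$$\Delta V\le q^+\big((1-G_\circ)\,\xi\cdot x-c\,\xi\cdot(x*x)\big)+O(q^2).$$

*Negative patterns.* An update gives $\Delta V\le-q^-G_\circ\,\xi\cdot x+O(q^2)$, and it occurs only if $\xi\cdot x\ge0$ or $\alpha_\xi=1$. If there is no update, then $\xi\cdot x<0$. Both cases give
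$$\Delta V\le-q^-G_\circ\alpha_\xi\,\xi\cdot x+O(q^2).$$

*One cycle.* Replacing $x$ in these bounds by its value at the start of the cycle costs $O(q^2)$. The linear terms then cancel by equation 3.1. Since every input is active in $C^+$, a cycle takes $V$ to at most $(1-c'q)V+O(q^2)$, with $c'>0$. This proves statement 2 and, since $h_\circ<\theta_\circ$, the final assertion.

*The converse.* Statement 2 implies statement 3. Under statement 3, for small $q$ all positive patterns eventually trigger updates at each presentation. So do all negative patterns if $h_\circ>\theta_-$. Let $\alpha_\xi$ be the update frequencies of the negative patterns along a subsequence of times. The weights are bounded, so their average increment tends to zero. After division by $q$, this gives equation 3.1 with an error $O(\limsup_t|x^t|)$. Let $q\to0$ and pass to a convergent subsequence of the $\alpha_\xi$. ∎

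### A.2 Exact Realization of Vector Fields

We build tasks from *gates*. Assume condition 2.3, let $a\ge0$ be a nonzero vector, and let
$$b\ge w|a|_1/4.\tag{A.1}$$
The pattern $\xi=N\theta_\pm a/b$ lies in $[0,R]^N$ and has the current
$$h=\theta_\pm\,a\cdot(G-g_I\mathbf 1)/b.\tag{A.2}$$
Give it the mass $b/(N\theta_\pm)$ in $\nu^\pm$. It then contributes $a\,[a\cdot(G-g_I\mathbf 1)\le b]$ to $A$ or $a\,[a\cdot(G-g_I\mathbf 1)\ge b]$ to $B$, respectively.

For $N=2d$, define coordinates $\zeta,z\in\mathbb R^d$ by $G_{k,\pm}=\gamma+w(\zeta_k\pm z_k)$. For all admissible weights, $w|z_k|\le1/2$. The slice $\zeta=0$ corresponds to $z\in[-1,1]^d$. Let $Q=[\frac14,\frac12]^d$.

**Theorem 2.** *Let $N=2d$, assume condition 2.3, and use the saturation factors of rule 2.1. Let $X$ be a smooth vector field near $Q$ that points strictly inward on every face of $Q$. Then there are a regular task and $\varepsilon>0$ such that:*

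1. *The slice $\zeta=0$ is forward invariant, and on it $\dot z=\varepsilon X(z)$ for $z\in Q$.*
2. *Every orbit in $[0,1]^N$ satisfies $|\zeta(t)|\le e^{-wt/8}|\zeta(0)|$.*
3. *There is $t_0$ such that $z(t)\in Q$ for all orbits and all $t\ge t_0$.*

**Proof.** *Couples of patterns.* Let $m,v\in\mathbb R^d$ and $\tau\in\mathbb R$ satisfy
$$m\neq0,\qquad m_k\ge|v_k|,\qquad|\tau|\le\tfrac34|m|_1.\tag{A.3}$$
The couple $(m,v,\tau)$ consists of a positive and a negative gate,
$$a^+_{k,\pm}=\gamma m_k\pm wv_k,\qquad b^+=w|a^+|_1+2w^2\tau,$$
$$a^-_{k,\pm}=w(m_k\mp v_k),\qquad b^-=w|a^-|_1-2w^2\tau.$$
Since $\gamma\ge w$, both vectors are nonnegative and condition A.1 holds. The indicators of the two gates are
$$I_+=[v\cdot z+(\gamma/w)\,m\cdot\zeta\le\tau],\qquad I_-=[v\cdot z-m\cdot\zeta\le\tau].$$
The couple contributes
$$I_+(\gamma m_k\pm wv_k)(1-\zeta_k\mp z_k)-I_-(m_k\mp v_k)(\gamma+w\zeta_k\pm wz_k)$$
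to $\dot\zeta_k\pm\dot z_k$. Its contribution to $\dot\zeta_k$ is therefore
$$(I_+-I_-)(\gamma m_k-wv_kz_k)-(\gamma I_++wI_-)\,m_k\zeta_k.\tag{A.4}$$
On the slice this vanishes, and, because $\gamma+w=1$, the contribution to $\dot z$ is expression 3.2.

*The background task.* Let $\chi$ be smooth and nonincreasing, equal to 1 for $s\le\frac12$ and to 0 for $s\ge\frac34$. For $s>\frac18$, let $P_0(s)=(1-\frac32s)/(8s-1)$. This function is decreasing and vanishes at $\frac23$. Choose a smooth nonincreasing $P$ that is constant for $s\le0$ and zero for $s\ge\frac34$, with
$$P\le P_0\text{ on }(\tfrac18,\tfrac14],\qquad P=P_0\text{ on }[\tfrac14,\tfrac12],\qquad P\ge P_0\text{ on }[\tfrac12,1].$$
For each $k$, include the couples $(e_k,e_k,\tau)$ with density $-\chi'(\tau)$ and the couples $(8e_k,e_k,\tau)$ with density $-P'(\tau)$. We call these couples local. They satisfy condition A.3. On the slice, they contribute $z_k/2+\beta(z_k)$ to $\dot z_k$, where
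$$\beta(s)=\chi(s)(1-s)+P(s)(1-8s)-s/2.$$
By construction, $\beta\ge1$ on $[-1,0]$, $\beta\ge0$ on $[0,\frac14]$, $\beta=0$ on $[\frac14,\frac12]$, and $\beta\le0$ on $[\frac12,1]$.

*Encoding the target.* Choose a smooth, compactly supported $Y:\mathbb R^d\to\mathbb R^d$ with $z*Y=X$ on $Q$. We require that, within $[-1,1]^d$, $Y_k>0$ when $z_k\le\frac14$ and $Y_k<0$ when $z_k\ge\frac12$. To obtain $Y$, compose $X_k/z_k$ with a smooth, coordinatewise nondecreasing map that fixes $Q$ and takes values close to $Q$, and cut off outside $[-1,1]^d$.

Let $\Lambda=\sqrt d/w$, so that $|z|\le\Lambda/2$ for all admissible weights. Below, integrals are over $(\omega,s)\in S^{d-1}\times[-\Lambda,\Lambda]$, with the uniform probability measure in $\omega$ and Lebesgue measure in $s$. Then
$$\int[\omega\cdot z\le s]=\Lambda,\qquad\int\omega\,[\omega\cdot z\le s]=-z/d.\tag{A.5}$$

We use the standard representation by half-spaces (cf. Irie & Miyake, 1988). Fourier inversion in polar coordinates writes $Y(z)$ as the average over $\omega$ of $y(\omega,\omega\cdot z)$, where $y$ and its derivatives in the second argument are bounded. Let $\bar y$ be the average of $y(\omega,\Lambda)$, and put $\mu=\bar y/\Lambda-\partial_sy$. Then
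$$Y(z)=\int\mu(\omega,s)\,[\omega\cdot z\le s].$$

Set $\kappa=w^2/(8d)$ and $m_0=(\frac12-\kappa/d)/\Lambda$. For each $(\omega,s)$, include the global couple
$$m=m_0\mathbf 1-\varepsilon\mu(\omega,s),\qquad v=\kappa\omega,\qquad\tau=\kappa s.$$
For small $\varepsilon$, we have $m_k\ge1/(4\Lambda)$, which implies condition A.3. By equation A.5, the global couples contribute $-z/2+\varepsilon\,z*Y$ on the slice. The total drift there is
$$\dot z_k=\beta(z_k)+\varepsilon z_kY_k(z).\tag{A.6}$$
This proves statement 1.

*Regularity.* The local couples have smooth densities in $\tau$ and give smooth contributions. For a global couple, each gate is active when
$$s-c\,m(\omega,s)\cdot\zeta/\kappa\ge\omega\cdot z,\qquad c\in\{\gamma/w,-1\}.$$
For small $\varepsilon$, the left side has derivative at least $\frac12$ in $s$, uniformly over the weights. The active values of $s$ thus form an interval whose end point is Lipschitz in $G$. Hence the task is regular.

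*Every orbit approaches the slice.* The definitions of $I_\pm$ give $(I_+-I_-)\,m\cdot\zeta=-|I_+-I_-|\,|m\cdot\zeta|$. By expression A.4 and $w|z_k|\le\frac12$, a couple contributes to $\zeta\cdot\dot\zeta$ at most
$$|I_+-I_-|\Big(\tfrac12\sum_k|v_k\zeta_k|-\gamma|m\cdot\zeta|\Big)-w\max(I_+,I_-)\sum_km_k\zeta_k^2.\tag{A.7}$$
For local couples this is nonpositive, because $\gamma\ge\frac12$.

For global couples, the first term is at most $\kappa|\zeta|/2$. It is positive only if $\gamma|m\cdot\zeta|<\kappa|\zeta|/2$ and $I_+\ne I_-$. These two conditions imply
$$|s-\omega\cdot z|\le\frac{\gamma\,|m\cdot\zeta|}{w\kappa}\le\frac{|\zeta|}{2w}.$$
The first term therefore integrates to at most $\kappa|\zeta|^2/(2w)\le w|\zeta|^2/16$.

Whenever $s\ge\omega\cdot z$, at least one of $I_\pm$ equals 1. By equation A.5 and $m_k\ge1/(4\Lambda)$, the second term integrates to at most $-w|\zeta|^2/4$. Thus $\zeta\cdot\dot\zeta\le-w|\zeta|^2/8$, which proves statement 2.

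*Every orbit enters $Q$.* For small $\varepsilon$, the right side of equation A.6 is strictly positive when $z_k\le\frac14$ and strictly negative when $z_k\ge\frac12$. By compactness, the same signs hold with a uniform margin for all admissible weights with small $|\zeta|$. Together with statement 2, this proves statement 3. ∎

### A.3 The Number of Synapses and the Role of Weight Dependence

**Theorem 3.** *Let $\lambda_\pm$ be positive and real analytic on $(0,1)$. Call an orbit of equation 2.2 interior if it stays in a compact subset of $(0,1)^N$.*

1. *If $\lambda_-/\lambda_+$ is constant, then for every regular task, every interior orbit converges.*
2. *Suppose that $\lambda_-/\lambda_+$ is not constant, that $N\ge3$, and that condition 2.3 holds. Let $\Phi$ be a smooth orientation-preserving embedding of the closed unit ball of $\mathbb R^{N-2}$ into $\mathbb R^{N-2}$. There is a smooth task whose mean dynamics has a locally invariant, normally attracting $C^1$ hypersurface in $(0,1)^N$, on which a return map is, in suitable coordinates, as close to $\Phi$ in $C^1$ as we wish. If $\delta_\circ>0$, all patterns of the task are classified correctly near this hypersurface.*
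3. *For every smooth task, the flow on the limit set of an interior orbit is topologically equivalent to the flow on a compact invariant set of a Lipschitz system in $\mathbb R^{N-1}$. For $N\le2$, the orbit converges. For $N=3$, a limit set without equilibria is a periodic orbit.*

With $N=3$ and $\Phi(z)=z/2$, part 2 gives an attracting cycle. With $N=4$, take for $\Phi$ a disk map with the hyperbolic strange attractor of Plykin (1974), which persists under $C^1$ perturbations. Part 3 shows that neither behavior is possible with fewer synapses.

Parts 1 and 3 are applications of known theory. For part 2, we follow the general strategy of realizing vector fields on a center manifold (Poláčik, 1995). Its last step is related to the control of diffeomorphisms by compositions of simple flows (Agrachev & Caponigro, 2009).

**Proof of part 1.** If $\lambda_-=c\lambda_+$, then $\dot G=-\lambda_+(G)*\nabla L$ for the convex function
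$$L=N\int(\theta_+-h)_+\,d\nu^++cN\int(h-\theta_-)_+\,d\nu^-.$$
This function is $C^1$, because its subgradient $cB-A$ is continuous. It decreases strictly outside its critical points, so an interior orbit has a limit point $\bar G$ that minimizes $L$. As in Alvarez, Bolte, and Brahic (2004), the function
$$\sum_j\int_{\bar G_j}^{G_j}\frac{s-\bar G_j}{\lambda_+(s)}\,ds$$
has time derivative $-(G-\bar G)\cdot\nabla L\le0$. It tends to zero along a subsequence, hence along the whole orbit. ∎

**Proof of part 3.** Since $\xi\ge0$, each $A_i$ is nonincreasing and each $B_i$ is nondecreasing in every weight. The Jacobian of equation 2.2 thus has nonpositive off-diagonal entries on the open convex set $(0,1)^N$. For $C^1$ systems with this property, the three assertions are theorems of Hirsch (1982; see Smith, 1995, chap. 3). ∎

**Proof of part 2.** *A hyperplane of equilibria.* By analyticity, there is $G^*\in(\gamma,1)^N$ for which the numbers $r_j=\sqrt{\lambda_-(G^*_j)/\lambda_+(G_j^*)}$ are distinct. Put
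$$u_j=\sqrt{\lambda_+(G_j^*)\lambda_-(G_j^*)},\qquad D_\pm=\operatorname{diag}\lambda_\pm(G^*)=\operatorname{diag}(u_jr_j^{\mp1}).$$
The Cauchy matrices
$$H^-_{ij}=\frac1{r_i+r_j},\qquad H^+_{ij}=\frac{r_ir_j}{r_i+r_j}$$
satisfy
$$D_+H^++D_-H^-=u\mathbf 1^{\mathsf T}.\tag{A.8}$$
Two strictly convex quadratic losses can therefore produce a drift of rank one, which vanishes on the hyperplane $E=\{x:\mathbf 1\cdot x=0\}$.

*The losses can be perturbed freely.* Both $H^\pm$ are interior points of the convex cone generated by the matrices $aa^{\mathsf T}$ with $a\ge0$ (cf. Dür & Still, 2008). To see this, write
$$H^-=\int_0^\infty a(s)a(s)^{\mathsf T}ds,\qquad a_j(s)=e^{-r_js}.$$
If $H^-$ were not interior, there would be a symmetric $S\ne0$ with $a^{\mathsf T}Sa\ge0$ for all $a\ge0$ and $\operatorname{tr}(SH^-)\le0$. Every $a(s)$ would then minimize this quadratic form at an interior point of the orthant, so $Sa(s)=0$. The vectors $a(s)$ span $\mathbb R^N$, which is a contradiction. For $H^+$, replace $r_j$ by $1/r_j$.

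Fix a closed ball $\mathcal B$ around 0 and polynomials $\phi_\pm$. The powers $(a\cdot x)^n$ with $a\ge0$ span all polynomials, so each $\phi_\pm$ is a finite sum of polynomials in single variables $a_i\cdot x$, with $a_i\ge0$. For small $c>0$, the matrix $H^\pm-c\sum_ia_ia_i^{\mathsf T}$ still lies in the cone. After enlarging the finite list of directions, we obtain, for small $\varepsilon$,
$$L_\pm(x):=\tfrac12x^{\mathsf T}H^\pm x-\varepsilon\phi_\pm(x)=\sum_i\rho_i^\pm(a_i^\pm\cdot x),$$
where $a_i^\pm\ge0$ are nonzero and each $\rho_i^\pm$ has a positive second derivative on the range of its argument over $\mathcal B$.

*The task.* Extend each second derivative to a smooth, nonnegative, compactly supported density in $\tau$. Integrate the gates $a_i^+[a_i^+\cdot x\le\tau]$ and $a_i^-[a_i^-\cdot x\ge\tau]$ against these densities. On $\mathcal B$, the resulting sums are
$$\hat A=-\nabla L_++n^+,\qquad\hat B=\nabla L_-+n^-,$$
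with constant vectors $n^\pm$. We can increase any component of $n^\pm$ by adding gates with direction $e_j$ that are active throughout $\mathcal B$, again with a smooth, compactly supported density in $\tau$. We may therefore assume $D_+n^+=D_-n^-=C\mathbf 1$ for a large constant $C$.

Now put $G=G^*+\eta x$, and multiply all masses by $\eta$. The gates have offsets $b=a\cdot(G^*-g_I\mathbf 1)+\eta\tau$, which satisfy condition A.1 for small $\eta$. They define a smooth task. By equation A.2, its patterns have $h=\theta_\pm+O(\eta)$ on $\mathcal B$. If $\delta_\circ>0$, they are all classified correctly there for small $\eta$. By equation A.8, the dynamics is
$$\dot x=-u\,(\mathbf 1\cdot x)+\varepsilon Z(x)+O(\eta),\qquad Z=D_+\nabla\phi_++D_-\nabla\phi_-,\tag{A.9}$$
where the error is measured in $C^2(\mathcal B)$.

*Reduction to a hypersurface.* Without the last two terms, $E$ consists of equilibria and attracts at the rate $\mathbf 1\cdot u>0$. We use the persistence theorem of Fenichel (1971): after a $C^1$-small perturbation, a compact normally attracting invariant manifold is replaced by a $C^1$-close one. To apply it, cut off the perturbation near the boundary of $\mathcal B$ and make it periodic along $E$.

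Let $\Pi$ be the projection onto $E$ along $u$. For small $\varepsilon$, and for $\eta$ small enough that the error in equation A.9 is at most $\varepsilon^2$, we obtain an attracting invariant graph over $E$. This graph tends to $E$ in $C^1$ as $\varepsilon\to0$. In the coordinate $\Pi x$ and the time $\varepsilon t$, the vector field on the graph tends in $C^1$ to $\Pi Z|_E$, on compact subsets of the interior of $\mathcal B$.

Polynomials are dense in $C^3(\mathcal B)$, and $\mathcal B$ is arbitrary. It therefore suffices to obtain the required return map for $\Pi Z|_E$, with any smooth functions $\phi_\pm$.

*The available vector fields.* The vectors $\mathbf 1$, $r^{-1}$, and $r^{-2}$ (with componentwise powers) are independent. Give $\mathbb R^N$ the inner product defined by $D_-$, and let $\ell_2,\dots,\ell_{N-2}$ be an orthonormal basis of their orthogonal complement. Using ordinary dot products, define the linear coordinates
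$$\sigma=\mathbf 1\cdot x,\qquad c=(r^{-1}\cdot x,\;r^{-2}\cdot x),\qquad y_i=\ell_i\cdot x.$$
Since $D_-r^{-1}=u$ and $D_-r^{-2}=D_+\mathbf 1$, each $\ell_i$ annihilates the three independent vectors $u$, $D_+\mathbf 1$, and $D_-\mathbf 1$. Hence $\Pi D_+\mathbf 1$ and $\Pi D_-\mathbf 1$ span the plane $\{\sigma=0,\ y=0\}$.

Take $\phi_+=\sigma\psi_+(c,y)$ and $\phi_-=\phi(c,y)+\sigma\psi_-(c,y)$. On $E$,
$$Z=D_-\nabla\phi+\psi_+D_+\mathbf 1+\psi_-D_-\mathbf 1.$$
It follows that $\ell_i\cdot\Pi Z=\partial\phi/\partial y_i$, while the $c$ components of $\Pi Z$ can be prescribed through $\psi_\pm$. We can thus realize every system
$$\dot c=\psi(c,y),\qquad\dot y=\nabla_y\phi(c,y)\tag{A.10}$$
with smooth $\psi$ and $\phi$. For $N=3$ and $N=4$, these are all smooth vector fields on $E$.

*Factoring the target map.* Let $n=N-2$. By the disk theorem and isotopy extension (Hirsch, 1976, chap. 8), $\Phi$ is the restriction of a diffeomorphism of $\mathbb R^n$ that is joined to the identity by a compactly supported isotopy. It is therefore a finite composition of compactly supported diffeomorphisms $\Psi$ that are $C^1$-close to the identity.

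Each such $\Psi$ is the composition of the maps $\Psi_i\circ\Psi_{i-1}^{-1}$, where $\Psi_i(z)=(\Psi^1(z),\dots,\Psi^i(z),z_{i+1},\dots,z_n)$. Each of these maps changes only the coordinate $z_i$, and its straight-line isotopy from the identity is generated by a field parallel to $e_i$.

Thus $\Phi$ is the time-$2\pi$ map of a smooth equation that has the form $dz/d\vartheta=V(z,\vartheta)\,e_i$ on each of finitely many disjoint closed intervals in $(0,2\pi)$, and whose right side vanishes elsewhere. The index $i$ depends on the interval, and $V$ has compact support.

*Producing the return map.* Introduce the coordinates
$$c=e^{z_1}(\cos\vartheta,\sin\vartheta),\qquad y_l=k_l(\vartheta)\,z_l\quad(2\le l\le n),$$
where the $k_l$ are smooth, positive, $2\pi$-periodic, and equal to 1 near $\vartheta=0$. In system A.10, we may set $\dot\vartheta=1$ and prescribe $\dot z_1$ freely. The choice
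$$\phi=\sum_l\frac{k_l'}{2k_l}\,y_l^2+\tilde\phi(z,\vartheta)$$
gives $\dot z_l=k_l^{-2}\,\partial\tilde\phi/\partial z_l$ for $l\ge2$.

On an interval with $i=1$, take $\dot z_1=V$ and $\tilde\phi=0$. On an interval with $i\ge2$, take
$$\dot z_1=0,\qquad\tilde\phi=\int_0^{z_i}V\,dz_i,\qquad k_i=1,\qquad k_l=K\ \ (l\ne i).$$
Between the intervals, take $\dot z_1=0$ and $\tilde\phi=0$, and interpolate the $k_l$.

As $K\to\infty$, the equation for $z$ converges in $C^1$ to the one that generates $\Phi$. The return map to $\vartheta=0$ therefore converges to $\Phi$ in $C^1$. For fixed $K$, the relevant orbits lie in a compact set away from $c=0$, so $\phi$ and $\psi$ can be cut off to smooth functions on $E$. Choosing $K$, the ball $\mathcal B$, the polynomials, $\varepsilon$, and $\eta$, in this order, completes the proof. ∎

### A.4 Finite Training Sets

**Theorem 4.** *Consider a regular task of total mass 1, with the saturation factors of rule 2.1. Let $M\subset[0,1]^N$ be compact, and let $U$ be a compact neighborhood of $M$ in $[0,1]^N$ from which the mean dynamics approaches $M$ uniformly. For all $T,\Delta>0$, there are a finite list of labeled patterns from the task and $q_0>0$ with the following property.*

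*Present the list cyclically to rule 2.1, with $q^\pm=q<q_0$ and initial weights in $U$, and let each presentation take time $q$. After a time independent of $q$, the weights stay within $\Delta$ of $M$. Moreover, every stretch of duration $T$ stays within $\Delta$ of the mean orbit with the same starting point. The list may also be required to contain any prescribed finite set of labeled patterns.*

**Proof.** *Sampling.* Let $A_p$ and $B_p$ be the functions $A$ and $B$ for a list of $p$ patterns, each of mass $1/p$. For independent samples from the task, $A_p\to A$ and $B_p\to B$ uniformly on $[0,1]^N$, almost surely. This follows from the uniform law of large numbers for half-spaces (Vapnik & Chervonenkis, 1971), applied to intersections of two half-spaces by writing $\xi_j=\int_0^R[\xi_j>s]\,ds$. Adding a fixed set of patterns changes $A_p$ and $B_p$ by $O(1/p)$. Fix a list for which the uniform error is at most $\Delta'$.

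*One cycle.* During $p$ consecutive presentations starting at $G$, each weight moves by at most $pqR$. By monotonicity, the sum of the patterns that trigger potentiation, divided by $p$, lies componentwise between the values of $A_p$ at $G\pm pqR\mathbf 1$, clipped to $[0,1]^N$. The same holds for depression and $B_p$.

The increment over the cycle is therefore $pq$ times the right side of equation 2.2, with an error of $pq\,O(\Delta'+pq)$. By Gronwall's inequality, rule 2.1 follows the mean dynamics on any fixed time interval to any desired accuracy, once $\Delta'$ and then $q$ are small enough.

*All times.* Decrease $\Delta$ so that $U$ contains all admissible weights within $\Delta$ of $M$. Choose $T_1\ge T$ such that mean orbits from $U$ are within $\Delta/2$ of $M$ for $t\ge T_1$. Require accuracy $\Delta/2$ over intervals of length $3T_1$. A trajectory starting in $U$ is then within $\Delta$ of $M$ during $[T_1,3T_1]$. In particular, it is in $U$ at a presentation time between $T_1$ and $2T_1$. Restarting there and repeating the argument proves the theorem. ∎
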